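# A Law of Iterated Logarithm for Q-Learning and Nonsmooth Contractive Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning is a stochastic approximation scheme whose mean update is a contraction that need not be differentiable at the solution. For such schemes, only upper bounds on the almost sure convergence rate have been available. We find the exact rate, for any contraction in any norm and under Markovian noise. For the stepsize $n^{-\gamma}$, we identify every limit point of the error divided by $\sqrt{n^{-\gamma}\ln n}$. For sufficiently large $1/n$ type stepsizes, we do the same with $\sqrt{n^{-1}\ln\ln n}$. The limit points are the states that a nonlinear control system can reach with a given amount of energy. Neither smoothness nor square summability is required. For Q-learning, the upper and lower constants are the largest and smallest standard deviations produced by time-varying optimal policies. Ties between actions make the two differ, and stationary policies need not attain them.

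## 1 Introduction

How far from the truth can a learning agent be on the one run that it actually experiences? Does it err equally in both directions? Mean-square bounds and central limit theorems cannot tell us, since the largest errors of a run occur at rare times. The appropriate tool is a Law of Iterated Logarithm (LIL).

Many Reinforcement Learning (RL) methods are Stochastic Approximation (SA) schemes of the form
$$x_{n+1}=x_n+\alpha_n\,[F(x_n,Y_{n+1})+\rho_{n+1}],\qquad n\ge1. \tag{1}$$
Here $x_n\in\mathbb R^d$, $(Y_n)$ is a Markov chain, and $\rho_{n+1}$ is a small perturbation, often zero. Write $h$ for the stationary mean of $F$. The scheme is *contractive* if $x\mapsto x+h(x)$ is a contraction in some norm. The standard example is Q-learning, where $h$ has a kink at the solution whenever some state has two optimal actions. We settle the problem of finding the exact almost sure (a.s.) rate of contractive SA.

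**Related Work**: Earlier results fall into two groups: i.) exact laws for smooth $h$, and ii.) upper bounds for contractions.

Multivariate LILs for SA are due to Pelletier [1], Koval and Schwabe [2], and Mokkadem and Pelletier [3]. Thoppe and Kumar [4] proved an LIL upper bound for distributed SA with a row stochastic gossip matrix and possibly non-square-summable stepsizes. All these works linearize $h$ at the solution, and so does the Gaussian limit theory of Q-learning [5, 6]. For nondifferentiable $h$, limits in distribution are known under constant stepsizes [7, 8], but they do not describe the extremes of a run.

In the second group, Szepesvári [9] studied Q-learning with discount $\beta$ and stepsize equal to the inverse visit count. With $R$ the ratio of the smallest to the largest sampling probability, his bound is $O(\sqrt{\ln\ln n/n})$ if $R(1-\beta)>1/2$, and $O(n^{-R(1-\beta)})$ if $R(1-\beta)<1/2$. High-probability bounds for Q-learning, such as [10, 11], also give a.s. upper bounds through the Borel–Cantelli lemma. For general contractions with Markovian noise, a.s. rates were obtained by Qian et al. [12] and recently sharpened by Liu, Xie and Zhang [13]. To our knowledge, no result in this group gives a matching lower bound or the limiting constant, even for tabular Q-learning.

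**Key Contributions**:

1. **Exact LIL**: We determine the a.s. set of limit points of the normalized error of (1), with no differentiability assumption. Boundedness and convergence of the iterates are part of the conclusion.

2. **Analysis**: Our first step resembles the idea of [4]: split the dynamics along the stationary vector of a row stochastic matrix, and show that the *disagreement* part is too small to affect an LIL for the *agreement* part. We handle the transition kernel of the data using the classical Poisson equation [14]. In [1, 4], the agreement part is a linear filter of the noise plus a negligible remainder. At a kink, the remainder is as large as the filter. We therefore prove an LIL for the whole recent history of the noise and pass it through the nonlinear dynamics.

3. **RL Application**: We compute the upper and lower LIL constants of Q-learning along a single trajectory, with ties allowed. They give an exact pathwise form of the overestimation effect [15].

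**Contents**: Section 2 states the main result, and Section 3 applies it to Q-learning. Section 4 derives the main result from three lemmas. Section 5 lists what remains open. Deferred proofs are in the Appendix.

## 2 Assumptions and Main Result

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, $|\cdot|$ the Euclidean norm, and $'$ the transpose. The letter $C$ denotes deterministic constants that may change between uses. The sequence $(x_n,Y_n,\rho_n)$ is adapted to a filtration $(\mathcal F_n)$. With respect to it, $(Y_n)$ is a Markov chain on a measurable space, with kernel $P$.

$\mathcal A_1$. **Property of the Markov Chain**: *There are a probability measure $\pi$ and a bounded linear operator $G$ on the bounded measurable functions such that $(I-P)Gf=f-\pi(f)$ for all such $f$.*

Finite irreducible chains and uniformly ergodic chains satisfy $\mathcal A_1$.

$\mathcal A_2$. **Noise Attributes**: *$F$ is measurable, and $F(\cdot,y)$ is Lipschitz uniformly in $y$. For some $b>2$, $\sup_y\int\|F(0,\tilde y)\|^bP(y,d\tilde y)<\infty$.*

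Put $f(x,y)=\int F(x,\tilde y)P(y,d\tilde y)$ and $h(x)=\pi(f(x,\cdot))$.

$\mathcal A_3$. **Nature of $h$**: *For some $\lambda\in(0,1]$, the map $x\mapsto x+h(x)$ is $(1-\lambda)$-Lipschitz in $\|\cdot\|$.* We call its fixed point $x_*$.

$\mathcal A_4$. **Stepsize and Perturbation**:

(a) *$\alpha_n=\alpha_1n^{-\gamma}$ with $2/b<\gamma\le1$. Moreover $\zeta<\lambda$, where $\zeta:=0$ if $\gamma<1$ and $\zeta:=1/(2\alpha_1)$ if $\gamma=1$.*

(b) *$\rho_n=\rho_n^{(1)}+\rho_n^{(2)}$, where a.s. $\|\rho^{(1)}_{n+1}\|=o(\|x_n-x_*\|+\sqrt{\alpha_n})$ and $\sum_n\sqrt{\alpha_n}\,\rho^{(2)}_{n+1}$ converges.*

Let $t_n=\sum_{k<n}\alpha_k$. For large $n$, our normalization is
$$\sigma_n=\sqrt{2\alpha_n\ln t_n}.$$
The limit set is built from three objects.

*Noise covariance.* Let $v(x,\cdot)=Gf(x,\cdot)$ and
$$M(x,y,\tilde y)=F(x,\tilde y)+v(x,\tilde y)-f(x,y)-Pv(x,y).$$
Then $\xi_{n+1}:=M(x_*,Y_n,Y_{n+1})$ is a martingale difference with bounded conditional $b$-th moments. Denote its conditional covariance by $S(Y_n)$, and set $\Sigma=\pi(S)$.

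*Tangent maps.* Let $\mathcal H$ consist of the maps $g$ such that $g(0)=0$ and $I+g$ is $(1-\lambda)$-Lipschitz. It is a compact metrizable space under locally uniform convergence. It contains $h_n(z):=h(x_*+\sigma_nz)/\sigma_n$. Let $\mathcal T$ be the set of limit points of $(h_n)$.

*Energy budget.* For $J\subset[0,\infty)$, let
$$\nu(J)=\inf\Big\{a\ge0:\sum_{j\ge1:\;J\cap[j,j+1)\ne\emptyset}j^{-a}<\infty\Big\}\in[0,1].$$
For open $U\subset\mathcal H$, put $J_U=\{t_n:h_n\in U\}$. For $g\in\mathcal T$, put $\nu(g)=\inf_{U\ni g}\nu(J_U)$. This number measures how often $h_n$ is close to $g$.

Now consider the control system
$$\dot p(\tau)=g(p(\tau))+e^{-\zeta\tau}\Sigma^{1/2}u(\tau)\quad(\tau\le0),\qquad \sup_{\tau\le0}e^{\zeta\tau}\|p(\tau)\|<\infty. \tag{2}$$
Call $(g,u)$ *admissible* if $g\in\mathcal T$ and $\int_{-\infty}^0|u|^2\le\nu(g)$.

**Theorem 2.1 (Main Result: Law of Iterated Logarithm).** *Suppose $\mathcal A_1,\dots,\mathcal A_4$ hold. Then (2) has a unique solution $p_{g,u}$ for each admissible pair. Almost surely, $(x_n-x_*)/\sigma_n$ is bounded and its set of limit points is the deterministic set*
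$$K=\{p_{g,u}(0):(g,u)\text{ admissible}\}.$$
*Furthermore:*

1. *$K\ne\{0\}$ if and only if $\Sigma\ne0$.*
2. *If $\gamma<1$, then $\nu(g)=1$ for every $g\in\mathcal T$.*
3. *If $h$ has one-sided directional derivatives at $x_*$, then $\mathcal T$ consists of the single map $g=h'(x_*;\cdot)$, and $\nu(g)=1$.*

**Remark 2.2.** In particular, $\limsup\|x_n-x_*\|/\sigma_n=\max_{z\in K}\|z\|$ a.s. If $\Sigma\neq0$, the exact a.s. rate is therefore $\sqrt{n^{-\gamma}\ln n}$ for $\gamma<1$, and $\sqrt{n^{-1}\ln\ln n}$ for $\gamma=1$.

**Remark 2.3.** The threshold $2/b$ cannot be lowered. For $\gamma<2/b$, take $F(x,y)=y-x$ and IID symmetric $Y_n$ with tail exponent in $(b,2/\gamma)$. By Borel–Cantelli, $\alpha_nY_{n+1}/\sigma_n$ is unbounded, and hence so is $x_n/\sigma_n$.

The splitting of [4] carries the theorem over to networks of dissimilar, nonsmooth agents.

**Corollary 2.4.** *Let $W$ be an irreducible aperiodic row stochastic matrix with stationary vector $\omega$, and let*
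$$x_{n+1}(i)=\sum_jW_{ij}x_n(j)+\alpha_nF_i(x_n(i),Y_{n+1}).$$
*Suppose each $F_i$ satisfies $\mathcal A_2$, and that $\mathcal A_1$, $\mathcal A_3$ and $\mathcal A_4$(a) hold for $F=\sum_i\omega_iF_i$. Then the conclusion of Theorem 2.1 holds at every agent, with the set $K$ determined by $F$.*

## 3 Application to Reinforcement Learning

**Setup**: Consider a finite Markov Decision Process with discount $\beta\in(0,1)$. Write $i=(s,a)$ for a state-action pair and $\mathcal P(\tilde s|i)$ for the transition probabilities. Given the past, the law of the reward and next state $(r_n,s_{n+1})$ depends only on $i_n=(s_n,a_n)$. Rewards have finite $b$-th moments. Actions come from a fixed behavior policy, under which $(i_n)$ is irreducible with stationary distribution $\mu$.

**Objective and Algorithm**: We wish to estimate the fixed point $Q_*$ of the Bellman optimality operator $\mathcal B$. Q-learning changes one coordinate per step:
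$$Q_{n+1}(i_n)=Q_n(i_n)+\hat\alpha_n\big[r_n+\beta\max_aQ_n(s_{n+1},a)-Q_n(i_n)\big].$$
We allow the *global* stepsize $\hat\alpha_n=\alpha_1n^{-\gamma}$ and the *local* one $\hat\alpha_n=\alpha_1N_n(i_n)^{-\gamma}$, where $N_n(i)=\#\{k\le n:i_k=i\}$. Put $\chi_i=1$ in the global case and $\chi_i=\mu_i^{-\gamma}$ in the local case. Define
$$\varsigma_i^2=\operatorname{Var}\big(r_n+\beta\max_aQ_*(s_{n+1},a)\,\big|\,i_n=i\big),$$
$$D=\operatorname{diag}(\chi_i\mu_i),\qquad\Sigma=\operatorname{diag}(\chi_i^2\mu_i\varsigma_i^2),\qquad\lambda=(1-\beta)\min_iD_{ii}.$$

Let $\Pi_*$ be the set of randomized policies that use only optimal actions. For $\varpi\in\Pi_*$, set
$$\mathcal P_\varpi(i,(\tilde s,\tilde a))=\mathcal P(\tilde s|i)\,\varpi(\tilde a|\tilde s),\qquad A_\varpi=D(\beta\mathcal P_\varpi-I)+\zeta I.$$
A *schedule* is a measurable map $t\mapsto\varpi_t\in\Pi_*$ on $[0,\infty)$. For a row vector $c\ge0$, its variance is
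$$V_c(\varpi_\cdot)=\int_0^\infty q(t)\Sigma q(t)'\,dt,\qquad\text{where }\ \dot q=qA_{\varpi_t},\quad q(0)=c.$$

**Theorem 3.1.** *Suppose $\mathcal A_4$(a) holds. Then Theorem 2.1 applies to Q-learning. Almost surely, for every $c\ge0$,*
$$\limsup_{n\to\infty}\frac{c(Q_n-Q_*)}{\sigma_n}=\sup_{\varpi_\cdot}\sqrt{V_c(\varpi_\cdot)},\qquad\liminf_{n\to\infty}\frac{c(Q_n-Q_*)}{\sigma_n}=-\inf_{\varpi_\cdot}\sqrt{V_c(\varpi_\cdot)}.$$
*If all $c_i$ and $\varsigma_i$ are positive, then the supremum exceeds the infimum exactly when some state has two optimal actions.*

**Analysis**: We prove Theorem 3.1 in three steps.

*Assumptions.* Take $Y_{n+1}=(i_n,r_n,i_{n+1})$. Let $F(Q,Y_{n+1})$ be zero except in coordinate $i_n$, where it equals $\chi_{i_n}[r_n+\beta\max_aQ(s_{n+1},a)-Q(i_n)]$.

For bounded $f$, the function $Pf$ depends only on the last component of $Y$. Hence $\mathcal A_1$ holds with $Gf=f+G_0Pf$, where $G_0$ is the corresponding operator for the finite chain $(i_n)$. Condition $\mathcal A_2$ is immediate. We have $h(Q)=D(\mathcal BQ-Q)$ and $0<D_{ii}\le1$, so $\mathcal A_3$ holds in the maximum norm. The Bellman equation gives $f(Q_*,\cdot)=0$. Thus $\xi_{n+1}=F(Q_*,Y_{n+1})$, and $\Sigma$ is as stated.

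For global stepsizes, $\rho=0$. For local ones, $\rho_{n+1}=\epsilon_nF(Q_n,Y_{n+1})$, where $\epsilon_n=(n\mu_{i_n}/N_n(i_n))^\gamma-1$. This factor is $\mathcal F_n$-measurable, and it is a.s. $O(\sqrt{\ln n/n})$ by the LIL for finite chains. Take $\rho^{(2)}_{n+1}=\epsilon_n\xi_{n+1}$. Since $\sum\alpha_n\epsilon_n^2<\infty$, martingale convergence shows that the series in $\mathcal A_4$(b) converges. The rest of $\rho_{n+1}$ is $o(\|Q_n-Q_*\|)$.

*A formula for $p(0)$.* Near $Q_*$, only optimal actions can attain the maximum in $\mathcal B$. So part 3 of Theorem 2.1 applies, and $g(z)+\zeta z=\max_{\varpi\in\Pi_*}A_\varpi z$ coordinatewise. If $p$ solves (2), then $\hat p(\tau)=e^{\zeta\tau}p(\tau)$ is bounded and satisfies
$$\dot{\hat p}=\max_\varpi A_\varpi\hat p+\Sigma^{1/2}u.$$
Each $A_\varpi$ has nonnegative off-diagonal entries and row sums at most $\zeta-\lambda<0$. Hence, under any schedule, $q(t)$ is nonnegative and decays exponentially. It follows that
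$$\frac d{dt}\big[q(t)\hat p(-t)\big]\le-q(t)\Sigma^{1/2}u(-t).$$
Equality holds if, in each state, $\varpi_t$ picks the first optimal action that maximizes $\hat p(-t)$ among the optimal actions. Integrating over $[0,\infty)$ gives
$$c\,p(0)=\max_{k\in\mathcal C}\int_0^\infty k(t)u(-t)\,dt, \tag{3}$$
where $\mathcal C\subset L^2$ is the set of functions $q\Sigma^{1/2}$ arising from schedules.

*Optimizing over $u$.* The supremum of (3) over the unit ball is $\sup_{k\in\mathcal C}\|k\|_{L^2}$. This is the upper constant.

For the lower constant, we first show that $\mathcal C$ is convex. Observe that $(qD\mathcal P_\varpi)(s,a)=m_q(s)\varpi(a|s)$, where $m_q(s)=\sum_iq_iD_{ii}\mathcal P(s|i)\ge0$ is linear in $q$. If $q^1,q^2$ arise from $\varpi^1,\varpi^2$, then $q=\theta q^1+(1-\theta)q^2$ arises from the schedule
$$\big[\theta m_{q^1}\varpi^1+(1-\theta)m_{q^2}\varpi^2\big]\big/m_q,$$
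where any fixed optimal action is used when $m_q(s)=0$.

Let $k_0$ be the element of least norm in the closure of $\mathcal C$. By Cauchy–Schwarz, (3) is at least $-\|k_0\|_{L^2}$ on the unit ball. Convexity gives $\langle k,k_0\rangle\ge\|k_0\|^2_{L^2}$ on $\mathcal C$. So the bound is attained by $u(-t)=-k_0(t)'/\|k_0\|_{L^2}$, or by $u=0$ if $k_0=0$.

Finally, without ties $\mathcal C$ is a single point. With a tie and positive $c_i,\varsigma_i$, two constant schedules that differ at the tied state give different values of $\dot q(0)$. They thus give distinct points of $\mathcal C$, whose midpoint has norm strictly below the supremum. ∎

**Example 3.2.** Take one state and two actions, each paying $\pm1$ with equal probability. Let the behavior policy be uniform, $\beta=1/2$, and the stepsize global with $\gamma<1$. Then $Q_*=0$ and, a.s.,
$$\limsup\frac{Q_n(1)}{\sigma_n}=1,\qquad\liminf\frac{Q_n(1)}{\sigma_n}=-\sqrt{\frac{31}{48}}.$$
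To see this, rescale time by a factor of two. Then $V=\int|q|^2$, with $\dot q=-q+\frac12(q_1+q_2)\varpi_t$ and $q(0)=(1,0)$. Thus $q_1+q_2=e^{-t/2}$, and $V\le1$ with equality if action 1 is always chosen. Also $q_1\ge e^{-t}$, so
$$V=\tfrac12+\tfrac12\int_0^\infty(q_1-q_2)^2\,dt\ \ge\ \tfrac12+\tfrac12\int_0^{\ln4}(2e^{-t}-e^{-t/2})^2dt=\tfrac{31}{48}.$$
Equality holds if action 2 is chosen until time $\ln4$ and the uniform policy afterwards.

A constant schedule with $\varpi(1)-\varpi(2)=\theta$ has $V=\frac34+\frac\theta6+\frac{\theta^2}{12}\ge\frac{32}{48}$. Hence no linearization around a stationary policy, even a randomized one, predicts the lower constant.

## 4 Theoretical Analysis: Proof of the Main Result

Translate so that $x_*=0$. By $\mathcal A_1$,
$$F(x,\tilde y)=h(x)+M(x,y,\tilde y)+v(x,y)-v(x,\tilde y). \tag{4}$$
Define the agreement component $z_n=x_n+\alpha_nv(x_n,Y_n)$, and define $e_n$ by
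$$z_{n+1}=z_n+\alpha_nh(z_n)+\alpha_n\xi_{n+1}+e_n. \tag{5}$$
The recent history of the noise is recorded by
$$B(t)=\sum_{k:\,t_{k+1}\le t}\sqrt{\alpha_k}\,\xi_{k+1},\qquad w_t(\tau)=\frac{B(t+\tau)-B(t)}{\sqrt{2\ln t}}\quad(\tau\le0).$$
For $u\in L^2$, write $w^u(\tau)=-\int_\tau^0\Sigma^{1/2}u$. Convergence of paths always means locally uniform convergence.

**Lemma 4.1 (Disagreement Error).** *For large $n$, $\|x_n-z_n\|\le C\alpha_n(1+\|z_n\|)$. Almost surely, for every $T>0$,*
$$\max_{k\ge n:\ t_k\le t_n+T}\ \frac{\big\|\sum_{l=n}^{k-1}e_l\big\|}{\sqrt{\alpha_n}+\max_{n\le l\le k}\|z_l\|}\longrightarrow0.$$

**Lemma 4.2 (Noise).**

(a) *Almost surely, for all $\delta\in(0,2]$,*
$$\limsup_{t\to\infty}\ \sup_{0\le\tau\le\delta}\frac{|B(t+\tau)-B(t)|}{\sqrt{2\ln t}}\le C\sqrt\delta.$$
*Hence every sequence of times tending to infinity has a subsequence along which $w_t$ converges to a continuous path.*

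(b) *Let $J$ be deterministic and unbounded. Almost surely, the limit points of $w_t$, as $t\to\infty$ in $J$, are exactly the paths $w^u$ with $\int|u|^2\le\nu(J)$.*

**Lemma 4.3 (Agreement Error).** *The following hold almost surely.*

(a) *$\limsup\|z_n\|/\sigma_n\le C$.*

(b) *If $h_n\to g$ and $w_{t_n}\to w^u$ along a subsequence, then (2) has a unique solution $p$, and $z_n/\sigma_n\to p(0)$ along that subsequence.*

**Remark 4.4.** Lemma 4.2 is a version for our noise of the Brownian laws of Strassen [16] and Révész [17]. The exponent $\nu$ is modeled on LILs along subsequences [18]. For diffusions, the idea of passing a functional LIL through a control system appears in [19].

*Proof of Theorem 2.1.* By Lemmas 4.1 and 4.3(a), $x_n/\sigma_n$ is bounded and has the same limit points as $z_n/\sigma_n$.

Fix a countable base of $\mathcal H$, and apply Lemma 4.2(b) to every unbounded $J_U$ with $U$ in this base. We claim that the limit points of $(h_n,w_{t_n})$ are exactly the pairs $(g,w^u)$ with $(g,u)$ admissible.

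Let $(g,w)$ be a limit point. Then $w$ is a limit point along $J_U$ for every basic $U\ni g$. So the $u$ of least norm with $w=w^u$ satisfies $\int|u|^2\le\nu(J_U)$ for all such $U$, and $(g,u)$ is admissible. Conversely, if $(g,u)$ is admissible, then $w^u$ is a limit point along $J_U$ for every basic $U\ni g$. Shrinking $U$ to $g$ proves the claim.

Every subsequence of $(h_n,w_{t_n})$ has a convergent subsequence. Lemma 4.3(b) now shows that $p_{g,u}$ is well defined and that the limit set is $K$.

For part 1, if $\Sigma=0$, then uniqueness gives $K=\{0\}$. Suppose $\Sigma\ne0$. The set $\{t_n\}$ meets all but finitely many intervals $[j,j+1)$, so $\nu(\{t_n\})=1$. If $\nu(g)<1$ on all of $\mathcal T$, then finitely many $U$ with $\nu(J_U)<1$ would cover $\mathcal T$. Their union would contain all but finitely many $h_n$, forcing $\nu(\{t_n\})<1$. So some $g$ has $\nu(g)=1$. Choose a unit vector $e$ with $\Sigma^{1/2}e\ne0$, and let $u=e\,1_{[-\epsilon,0]}$. Then $p_{g,u}(0)=\epsilon\Sigma^{1/2}e+O(\epsilon^2)\ne0$ for small $\epsilon$.

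For part 2, let $h_{n_j}\to g\in U$. For $n_j\le k\le n_j+n_j/\ln n_j$, the ratio $\theta=\sigma_k/\sigma_{n_j}$ tends to 1 uniformly, and $h_k(z)=h_{n_j}(\theta z)/\theta$. So these $h_k$ lie in $U$ for large $j$. The corresponding $t_k$ meet at least of order $t_{n_j}/\ln t_{n_j}$ unit intervals below $2t_{n_j}$. Hence the series defining $\nu(J_U)$ diverges for each $a<1$.

For part 3, $h_n\to h'(x_*;\cdot)$ pointwise, and hence locally uniformly. So $J_U$ contains all but finitely many $t_n$ for every neighborhood $U$ of this map. ∎

We now prove Lemma 4.3. The form of $\alpha_n$ gives, uniformly over $|t_k-t_n|\le T$,
$$\sqrt{\alpha_k/\alpha_n}=e^{-\zeta(t_k-t_n)}+o(1),\qquad\sigma_k/\sigma_n=e^{-\zeta(t_k-t_n)}+o(1). \tag{6}$$

### 4.1 Bound on the agreement error

Given a large $n$, let $n^+$ be the first index with $t_{n^+}\ge t_n+1$. For $n\le k\le n^+$, set
$$\psi_k=\sum_{l=n}^{k-1}(\alpha_l\xi_{l+1}+e_l),\qquad\Delta_k=z_k-\psi_k.$$
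By (5), $\Delta_{k+1}=\Delta_k+\alpha_kh(\Delta_k+\psi_k)$. By $\mathcal A_3$, $h$ is 2-Lipschitz, and $\|x+\alpha h(x)\|\le(1-\lambda\alpha)\|x\|$ for $\alpha\le1$. Therefore
$$\|\Delta_{k+1}\|\le(1-\lambda\alpha_k)\|\Delta_k\|+2\alpha_k\|\psi_k\|.$$
Since $t_{n^+}-t_n\le2$, this yields
$$\|z_k\|\le e^{-\lambda(t_k-t_n)}\|z_n\|+5\max_l\|\psi_l\|,$$
where maxima are over $[n,n^+]$.

Abel's inequality bounds $|\sum_{l=n}^{k-1}\alpha_l\xi_{l+1}|$ by $\sqrt{\alpha_n}\max_l|B(t_l)-B(t_n)|$. Lemmas 4.1 and 4.2(a) then give $\max_l\|\psi_l\|\le C\sigma_n+o(1)\max_l\|z_l\|$. Consequently,
$$\max_l\|z_l\|\le2\|z_n\|+C\sigma_n,\qquad\|z_{n^+}\|\le(e^{-\lambda}+o(1))\|z_n\|+C\sigma_n. \tag{7}$$
By (6), $\sigma_n/\sigma_{n^+}\to e^\zeta$, and $e^{\zeta-\lambda}<1$. Iterating (7) along $n,n^+,(n^+)^+,\dots$ proves Lemma 4.3(a). ∎

**Remark 4.5.** The derivation of (7) does not use $\zeta<\lambda$. If $\gamma=1$ and $\lambda\alpha_1\le1/2$, iterating (7) gives $\|x_n-x_*\|\le n^{-\lambda\alpha_1+o(1)}$. For Q-learning with stepsize $1/N_n(i_n)$, we have $\lambda\alpha_1=1-\beta$. So the exact law holds for $\beta<1/2$, and the error is at most $n^{-(1-\beta)+o(1)}$ otherwise. The sampling ratio $R$ of [9] disappears from the exponent.

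### 4.2 Limits of the agreement error

Let $p_n(\tau)=z_k/\sigma_n$ when $t_k\le t_n+\tau<t_{k+1}$. By Lemma 4.3(a) and (6), $\|p_n(\tau)\|\le Ce^{-\zeta\tau}+o(1)$ locally uniformly. Summing (5) and using Lemma 4.1 gives, locally uniformly in $\tau\le 0$,
$$p_n(0)-p_n(\tau)=\int_\tau^0h_n(p_n(r))\,dr+\int_{(\tau,0]}c_n(r)\,dw_{t_n}(r)+o(1),$$
where $c_n(r)=\sqrt{\alpha_l/\alpha_n}$ for $t_l<t_n+r\le t_{l+1}$.

The function $c_n$ is monotone, and it tends to $e^{-\zeta r}$ by (6). Summation by parts shows that $\int c_n\,d(w_{t_n}-w^u)\to0$. So the second integral converges to $\int_\tau^0e^{-\zeta r}\Sigma^{1/2}u(r)\,dr$. The first integral is Lipschitz in $\tau$ on compact sets, uniformly in $n$. By Arzelà–Ascoli, $(p_n)$ is relatively compact along the subsequence, and every limit solves (2).

It remains to prove uniqueness. Let $p,\tilde p$ solve (2). Their difference $\delta$ is continuously differentiable, with $\dot\delta=g(p)-g(\tilde p)$. Since $g\in\mathcal H$,
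$$\|\delta(\tau+\epsilon)\|\le(1-\lambda\epsilon)\|\delta(\tau)\|+o(\epsilon)\qquad(\epsilon\downarrow0).$$
Thus $e^{\lambda\tau}\|\delta(\tau)\|$ is nonincreasing. It is $O(e^{(\lambda-\zeta)\tau})$, so it tends to zero as $\tau\to-\infty$. Hence $\delta=0$, which proves Lemma 4.3(b). ∎

## 5 Discussion

We have found the exact a.s. rate and the full limit set of contractive SA under Markovian noise. A kink leaves the order of the rate unchanged but alters the shape of the limit set. In Q-learning, ties make the largest overestimates exceed the largest underestimates.

Three questions remain. When $\gamma=1$ and $\lambda\alpha_1\le1/2$, we give only an upper bound. Our behavior policy is fixed, whereas $\epsilon$-greedy exploration makes the sampling frequencies discontinuous at a tie. Finally, the lower constant in Theorem 3.1 is the value of a convex program, but the upper one maximizes a convex function, and we do not know how hard it is to compute.

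## 6 Appendix - Proofs

Throughout, $x_*=0$ and $\kappa\in(1/b,\gamma/2)$ is fixed. Since $\kappa b>1$, Markov's inequality and Borel–Cantelli show that, a.s. for all large $n$,
$$\|F(0,Y_{n+1})\|\le n^\kappa,\qquad|\xi_{n+1}|\le n^\kappa. \tag{8}$$
Note also that $\alpha_nn^\kappa=o(\sqrt{\alpha_n})$.

### 6.1 Disagreement Error: Proof of Lemma 4.1

As $G$ is bounded and linear, $v(\cdot,y)$ is Lipschitz and $\|v(x,y)\|\le C(1+\|x\|)$, uniformly in $y$. Hence $\|z_n-x_n\|\le C\alpha_n(1+\|x_n\|)$. Beyond a deterministic index, this gives the first claim and the bound $\|x_n\|\le C(\|z_n\|+\sqrt{\alpha_n})$.

By (4), $e_n=\alpha_n(\eta_{n+1}+R_n+\rho_{n+1})$, where
$$\eta_{n+1}=M(x_n,Y_n,Y_{n+1})-\xi_{n+1},$$
$$R_n=h(x_n)-h(z_n)+\frac{\alpha_{n+1}}{\alpha_n}v(x_{n+1},Y_{n+1})-v(x_n,Y_{n+1}).$$
Since $1-\alpha_{n+1}/\alpha_n\le C\alpha_n$,
$$\|R_n\|\le C\alpha_n\big(1+\|x_n\|+\|F(0,Y_{n+1})\|+\|\rho_{n+1}\|\big).$$
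Condition $\mathcal A_4$(b) implies $\sqrt{\alpha_n}\rho^{(2)}_{n+1}\to0$. With (8), we obtain $\|R_n+\rho^{(1)}_{n+1}\|=o(\|z_n\|+\sqrt{\alpha_n})$. So these two terms obey the required bound. By Abel's inequality and $\mathcal A_4$(b), $\sup_k\|\sum_{l=n}^{k-1}\alpha_l\rho^{(2)}_{l+1}\|=o(\sqrt{\alpha_n})$ as well.

To handle $\eta$, fix $n$ and let $Z_l=\sqrt{\alpha_n}+\max_{n\le i\le l}\|z_i\|$. Since $\|\eta_{l+1}\|\le C\|x_l\|\le CZ_l$, the process
$$L_k=\sum_{l=n}^{k-1}\alpha_l\eta_{l+1}/Z_l$$
is a martingale with increments at most $C\alpha_l$. Over the window $t_k\le t_n+T$, we have $\sum\alpha_l^2\le T\alpha_n$. The maximal Azuma inequality gives
$$\mathbb P\big(\max_k\|L_k\|>\epsilon\big)\le2d\exp\big(-\epsilon^2/(CT\alpha_n)\big).$$
This is summable in $n$, so $\max_k\|L_k\|\to0$ a.s. Since $Z_l$ is nondecreasing, summation by parts yields
$$\Big\|\sum_{l=n}^{k-1}\alpha_l\eta_{l+1}\Big\|\le2Z_k\max_l\|L_l\|=o(Z_k).\qquad∎$$

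### 6.2 Noise: Proof of Lemma 4.2

**Truncation.** Replace $\xi_{k+1}$ by $\xi_{k+1}1\{|\xi_{k+1}|\le k^\kappa\}$ minus its conditional mean. By (8), the change is eventually at most $Ck^{-\kappa(b-1)}$. This is $o(\sqrt{\alpha_k})$, because $\kappa(b-1)>1-1/b>1/2$. So increments of $B$ over bounded windows change by $o(1)$, and we may work with the truncated variables.

Their conditional covariance is $S(Y_k)+o(1)$, and $|\sqrt{\alpha_k}\xi_{k+1}|\le Ck^{\kappa-\gamma/2}$. A centered variable $X$ with $|X|\le\epsilon$ satisfies $\ln\mathbb Ee^X=(1+O(\epsilon))\mathbb EX^2/2$. Hence, for any fixed $\Theta$ and uniformly over $|\theta|\le\Theta\sqrt{\ln k}$,
$$\ln\mathbb E\big[e^{\sqrt{\alpha_k}\,\theta'\xi_{k+1}}\,\big|\,\mathcal F_k\big]=\tfrac12\alpha_k\big(\theta'S(Y_k)\theta+o(1)|\theta|^2\big). \tag{9}$$
Here the $o(1)$ is bounded by a deterministic null sequence.

**Part (a).** Fix a rational $\delta$. Use (9) with $\theta$ equal to $\pm\sqrt{\ln t/\delta}$ times a coordinate vector. Since $S$ is bounded, the maximal inequality for the exponential supermartingale gives, for large $t$,
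$$\mathbb P\Big(\sup_{0\le\tau\le2\delta}|B(t+\tau)-B(t)|>C\sqrt{\delta\ln t}\Big)\le2d\,t^{-2},$$
with $C$ independent of $\delta$. Apply Borel–Cantelli along $t\in\delta\mathbb N$. Every interval of length $\delta$ lies in one of these windows, which proves the bound. Monotonicity extends it to all $\delta$, and Arzelà–Ascoli gives the compactness statement.

**Part (b), tail estimates.** Let $\varphi$ be an $\mathbb R^d$-valued, left-continuous step function that vanishes outside $(-T,0]$. Write $\varphi_k=\varphi(t_{k+1}-t)$ and
$$X_t=\int\varphi'\,dw_t=\frac{\sum_k\sqrt{\alpha_k}\,\varphi_k'\xi_{k+1}}{\sqrt{2\ln t}},\qquad V_t=\sum_k\alpha_k\varphi_k'S(Y_k)\varphi_k,\qquad V=\int\varphi'\Sigma\varphi.$$
Let $n$ be the first index with $t_{n+1}>t-T$. The subscript $y$ denotes conditioning on $Y_n=y$, and all estimates below are uniform in $y$.

With $\hat S=GS$, we have
$$S(Y_k)-\Sigma=[\hat S(Y_{k+1})-P\hat S(Y_k)]+[\hat S(Y_k)-\hat S(Y_{k+1})].$$
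The first bracket is a bounded martingale difference. The second contributes $O(\alpha_n)$ to $V_t$, since the weights $\alpha_k\varphi_k\varphi_k'$ have total variation $O(\alpha_n)$. Also $\sum_k\alpha_k\varphi_k'\Sigma\varphi_k\to V$. Azuma's inequality thus gives, for large $t$,
$$\mathbb P_y(|V_t-V|>\epsilon)\le2e^{-\epsilon^2/(C\alpha_n)}. \tag{10}$$
Since $t\le Cn$, this is smaller than every power of $1/t$.

Fix $r\in\mathbb R$. By (9),
$$\mathbb E_y\exp\big((rX_t-r^2V_t/4)\ln t\big)=t^{o(1)}.$$
As $V_t$ is bounded, the same relation with $2r$ gives $\mathbb E_ye^{2rX_t\ln t}\le t^C$. By Cauchy–Schwarz, the event in (10) therefore contributes less than every power of $1/t$ to $\mathbb E_ye^{rX_t\ln t}$, and also to the last display. Off that event, $V_t$ is within $\epsilon$ of $V$. As $\epsilon$ is arbitrary,
$$\mathbb E_ye^{rX_t\ln t}=t^{r^2V/4+o(1)}.$$

We use the Gärtner–Ellis theorem [20, Theorem 2.3.6] in the following form. If $b_j\to\infty$ and $b_j^{-1}\ln\mathbb Ee^{rb_jX_j}\to r^2V/4$ for all real $r$, with $V>0$, then $b_j^{-1}\ln\mathbb P(X_j>x)\to-x^2/V$ for every $x>0$. Applying it along arbitrary sequences of times and starting states gives
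$$\mathbb P_y(X_t>x)=t^{-x^2/V+o(1)}. \tag{11}$$
If $V=0$, Chernoff's bound shows instead that this probability is smaller than every power of $1/t$.

**Part (b), a scalar law.** We claim that
$$\limsup_{t\to\infty,\ t\in J}X_t=\sqrt{\nu(J)V}\quad\text{a.s.} \tag{12}$$
Let $x>\sqrt{\nu(J)V}$. Place a grid of mesh $\delta$ in each interval $[j,j+1)$ that meets $J$. The tail estimates are summable over these grid points, so eventually $X_t\le x$ at all of them. By part (a), moving to a point of $J$ within distance $\delta$ costs at most $C\sqrt\delta+o(1)$. Letting $\delta\downarrow0$ proves the upper bound. If $\nu(J)V=0$, applying it to $\pm\varphi$ proves (12).

Otherwise, take $0<x<\sqrt{\nu(J)V}$ and $a\in(x^2/V,\nu(J))$. Choose one point $s_j\in J\cap[j,j+1)$ whenever possible. For some residue class of $j$ modulo $\lceil T\rceil+2$, the sum of $j^{-a}$ over the chosen points diverges. Within this class, the windows $(s_j-T,s_j]$ are disjoint. By the Markov property, (11), and Lévy's conditional Borel–Cantelli lemma, $X_{s_j}>x$ infinitely often. This proves (12).

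**Part (b), the limit set.** We pass from scalar laws to a limit set by the argument of Finkelstein [21]. Almost surely, (12) holds for all $\varphi$ with rational values and breakpoints. Let $\mathbb H$ be the space of square-integrable functions from $(-\infty,0]$ to the range of $\Sigma$.

Any limit point $w$ along $J$ satisfies
$$\Big|\int\varphi'\,dw\Big|\le\sqrt{\nu(J)}\,\|\Sigma^{1/2}\varphi\|_{L^2}$$
for these $\varphi$. By continuity of $w$, this extends to all step functions. The Riesz representation theorem gives $w=w^u$ for some $u\in\mathbb H$ with $\|u\|_{L^2}^2\le\nu(J)$.

Conversely, we may assume $\nu(J)>0$ and $\Sigma\ne0$. For rational $\varphi$ with $V>0$, (12) and compactness give a limit point $w^u$ that attains equality above. The equality case of Cauchy–Schwarz forces $u=\sqrt{\nu(J)/V}\,\Sigma^{1/2}\varphi$. Such $u$ are dense in the sphere of radius $\sqrt{\nu(J)}$ in $\mathbb H$. As $\mathbb H$ is infinite dimensional, each point of the ball is a weak limit of a sequence on this sphere. Weak convergence of $u$ implies locally uniform convergence of $w^u$, and the set of limit points is closed. Hence every $u$ in the ball occurs. ∎

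### 6.3 Proof of Corollary 2.4

Let $\bar x_n=\sum_i\omega_ix_n(i)$. The matrix $W-\mathbf 1\omega$ has spectral radius below one. Choose a norm on the stacked vectors in which it acts with operator norm $\varrho<1$. Let $d_n$ be the norm of $(x_n(i)-\bar x_n)_i$, and let $m_n=\|\bar x_n\|+n^\kappa$. By (8), applied to each $F_i$, we have for large $n$
$$d_{n+1}\le\varrho d_n+C\alpha_n(m_n+d_n),\qquad m_{n+1}\ge m_n-C\alpha_n(m_n+d_n).$$

If $d_n>m_n$ for all large $n$, the first inequality gives $d_n\to0$, which contradicts $m_n\ge1$. So $d_n\le m_n$ at arbitrarily large indices. From a sufficiently large such index onwards, induction gives
$$\frac{d_{n+1}}{m_{n+1}}\le\frac{1+\varrho}2\,\frac{d_n}{m_n}+C\alpha_n\le1.$$
Hence $d_n=O(\alpha_nm_n)=o(\|\bar x_n\|+\sqrt{\alpha_n})$.

Since $\omega W=\omega$, the average $\bar x_n$ obeys (1) with $\|\rho_{n+1}\|\le Cd_n$. Thus $\mathcal A_4$(b) holds, and Theorem 2.1 applies to $\bar x_n$. It follows that $d_n=o(\sigma_n)$, so every agent has the same limit set as $\bar x_n$. ∎
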